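\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ep}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\ks}{\kappa_{\mathrm{sig}}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\hg}{\hat\gamma}
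\newcommand{\hta}{\hat\tau}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title[Two-path universality and path-dependent collocation]{Two-path universality of the RBF signature kernel and the limits of path-dependent collocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The solver of Pannier and Salvi approximates the solution of a path-dependent PDE by a linear combination of $N$ kernel sections. We study how small the uniform error of such a combination can be, for scalar time-augmented paths in a compact set and radial basis function (RBF) kernels of fixed bandwidth. Our main result is that two sections of the RBF-lifted signature kernel are already universal. Every continuous path functional is a uniform limit of multiples of a difference of two sections, whose centres depend on the functional and on the accuracy. As a consequence, with the best centres for each target, the worst-case error on the unit ball of the solver's reproducing kernel Hilbert space is $\exp(-\Theta(N^{1/q}\log N))$, where $q$ counts only the Euclidean variables. In contrast, suppose that the points are sampled from the fractional forward curve, conditioned on a large compact set. Then, with high probability, no choice of coefficients approximates a call price uniformly better than $c(\log N)^{-6}$, either for fractional Brownian motion or for the rough Bergomi model with imperfect correlation. The upper bounds concern best approximation and do not provide an algorithm.
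\end{abstract}

\maketitle

\section{Introduction}

\subsection{Kernel solvers for path-dependent PDEs}
Under rough volatility, the price of an option depends on time, on the spot and on a whole forward curve, and it solves a path-dependent PDE (PPDE) \cite{VZ}. Extending the collocation method of \cite{CHOS}, Pannier and Salvi \cite{PS} look for this price in the form
\begin{equation}\label{eq:ansatz}
f=\sum_{i=1}^N\lambda_i\,\kappa(\omega^i,\cdot).
\end{equation}
Here $\kappa$ is the product of an RBF kernel and an RBF-lifted signature kernel, and each collocation point $\omega^i$ contains a path. They prove consistency on a compact set under assumptions, one version of which places the solution in the reproducing kernel Hilbert space (RKHS) of $\kappa$. They leave open how the error depends on $N$ and how the points should be chosen.

\subsection{The number of collocation paths}
Path space is infinite-dimensional, so one expects that an accurate expansion \eqref{eq:ansatz} needs a very large number of paths. We prove that this is so for call prices when the paths are sampled at random. It is false when the paths may be chosen, because two paths then carry an arbitrary continuous functional to arbitrary accuracy.

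\subsection{Contributions}
Throughout, paths are scalar and time-augmented, bandwidths are fixed, and errors are uniform on the compact sets used in \cite{PS}.
\begin{enumerate}[(1)]
\item \emph{Two paths suffice.} Fix any continuous bounded variation path that starts at zero and is nowhere $\cC^2$. The first directional derivatives of the RBF-lifted signature kernel at this single path are dense among continuous functionals (Theorem~\ref{th:density}). Hence two sections are universal, whereas one is not (Corollary~\ref{cor:two}).
\item \emph{The best possible rate.} Let $q$ be the number of Euclidean variables. With points adapted to the target, the worst-case error of \eqref{eq:ansatz} on the unit ball of the RKHS is $\exp(-\Theta(N^{1/q}\log N))$. The rate is algebraic for targets that are H\"older in the Euclidean variables and only continuous in the path (Theorem~\ref{th:optimal}).
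\item \emph{A logarithmic barrier for sampled points.} Sample the points as in the experiments of \cite{PS}, conditioned to lie in a large compact set. For the call options of Section~\ref{sec:targets}, with high probability, every expansion \eqref{eq:ansatz} has error at least $c(\log N)^{-6}$ (Theorem~\ref{th:random}). The coefficients are unrestricted.
\end{enumerate}
For the call on fractional Brownian motion with Hurst index $H<1/2$, accuracy $\ep$ is therefore attainable with $O(\ep^{-2/H})$ chosen points, but requires $\exp(c\,\ep^{-1/6})$ sampled ones.

\subsection{Related literature}
Signature kernels were developed in \cite{KO,SCFLY}. The known universality theorems \cite{KO,CLX,PS} assert the density of a linear span, so the number of sections grows with the accuracy. Recent quantitative results give rates in the truncation level of the signature \cite{HSSWZ,ABPR}, and excess risk of order $N^{-1/2}$ for signature kernel ridge regression when the target lies in the RKHS \cite{BK}. We know of no earlier result on signature kernels with freely placed centres, or of a lower bound for the whole trial space \eqref{eq:ansatz}.

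The closest analogue of our first result is the universality of certain neural networks of fixed size, due to Maiorov and Pinkus \cite{MP} and Yarotsky \cite{Y}. Those networks have several hidden layers and activations selected for the purpose. Here the kernel is a standard one and the expansion has two terms. Our third result is related to the lower bounds of \cite{YS,GMMM} for random features and kernel methods in high finite dimension.

Several ideas in the proofs are borrowed. We use the description of analytic holonomy by covariant derivatives of the curvature \cite{AS}, \cite[Chapter II]{KN}. The way an irregular path produces brackets is familiar from probabilistic proofs of H\"ormander's theorem \cite{CF}. The control of coefficients by leave-one-out distances comes from random matrix theory \cite{RV}.

\subsection{Outline}
Section~\ref{sec:PPDE} sets up the approximation problem. Section~\ref{sec:kernels} proves two-path universality, and Section~\ref{sec:main} proves the rates. Section~\ref{sec:outlook} lists open questions, and Appendix~\ref{sec:appendix} contains the proofs of two technical lemmas.

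\section{Path-dependent PDEs}\label{sec:PPDE}

\subsection{Path spaces}
Fix $T,R>0$, $\alpha\in(0,1)$ and an integer $d\ge0$. Let
\[
B:=\big\{\gamma\in\cC([0,T],\bR):\ \gamma_0=0,\ |\gamma|_{1\text{-var}}+|\gamma|_{\alpha}\le R\big\},
\]
where $|\cdot|_\alpha$ is the H\"older seminorm. This set is convex, symmetric and compact in the supremum norm. Let $B_t$ consist of the paths in $B$ that vanish on $[0,t]$. For $\gamma\in B$, the time-augmented path $\hg_s:=(s,\gamma_s)$ has length at most $T+R$ and stays in $D:=[0,T]\times[-R,R]$. Coordinates in the plane are indexed by $0$ for time and $1$ for space.

We write a forward curve as $y+\gamma$, with $y$ its initial value. The Euclidean variables $z=(t,x,y)$, where $x\in\bR^d$, have dimension $q:=d+2$. The state space is
\[
\cX:=\{(z,\gamma):z=(t,x,y)\in\cZ,\ \gamma\in B_t\},\qquad \cZ:=[0,T]\times[-R,R]^{d+1}.
\]
Points with $t=T$ are called \emph{terminal}. Their path component is zero. The letters $c,C$ denote positive constants that depend only on fixed parameters and may change from line to line.

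\subsection{The target PDEs}\label{sec:targets}
Let $H\in(0,1/2)$ and let $W$ be a Brownian motion. For $s\ge t$ set
\[
\Theta^t_s:=\int_0^t(s-r)^{H-1/2}\D W_r,\qquad \Xi^t_s:=\int_t^s(s-r)^{H-1/2}\D W_r.
\]
We consider two benchmarks from \cite[Section 5]{PS}, and only need their probabilistic form. Fix $\xi_0\in(-R,R)$.

\subsubsection{Fractional Brownian motion}
Here $d=0$, the PPDE is the path-dependent heat equation, and
\begin{equation}\label{eq:heat}
u(t,y,\gamma):=\bE\big[(y+\gamma_T+\Xi^t_T-\xi_0)_+\big].
\end{equation}

\subsubsection{Rough Bergomi}
Here $d=1$. Let $W'$ be a Brownian motion whose correlation with $W$ lies in $(-1,1)$. Let $V_s:=\varsigma(s)\exp(\varkappa(y+\gamma_s+\Xi^t_s))$, with $\varsigma$ positive and continuous and $\varkappa>0$. Then
\begin{equation}\label{eq:bergomi}
u(t,x,y,\gamma):=\bE\Big[\Big(\exp\Big(x+\int_t^T\sqrt{V_s}\D W'_s-\frac12\int_t^TV_s\D s\Big)-\E^{\xi_0}\Big)_+\Big].
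\end{equation}
Both functions are bounded on $\cX$.

\subsection{The kernel method}
Let $g(a,b):=\exp(-|a-b|^2/2)$ on $\bR^2$, with RKHS $\cH_g$. Let $S(\gamma)$ be the signature of the $\cH_g$-valued path $s\mapsto g(\hg_s,\cdot)$. The kernels of \cite[Section 3]{PS} are
\[
\ks(\tau,\gamma):=\langle S(\tau),S(\gamma)\rangle,\qquad
\kappa\big((z',\tau),(z,\gamma)\big):=\E^{-|z-z'|^2/2}\,\ks(\tau,\gamma).
\]
We take unit bandwidths to lighten the notation. Other fixed bandwidths only change constants.

The kernel $\ks$ is continuous on $B\times B$. Its RKHS $\cH_\sig$ consists of the functions $\langle\ell,S(\cdot)\rangle$, and $\norm{\cdot}_\sig$ is the least norm of a representing tensor series $\ell$. We write $\cH$ for the RKHS of $\kappa$ on $\cX$. We also recall that the functions $\E^{-|z|^2/2}z^\beta/\sqrt{\beta!}$ form an orthonormal basis of the RKHS of the RBF kernel.

The smallest error that $N$ collocation points allow is
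\[
e_N(u):=\inf\Big\{\sup_{\cX}\Big|u-\sum_{i=1}^N\lambda_i\kappa(\omega^i,\cdot)\Big|:\ \lambda_i\in\bR,\ \omega^i\in\cX\Big\}.
\]
There are three questions to answer.
\begin{enumerate}[(1)]
\item How many sections does the path variable require? Corollary~\ref{cor:two} shows that it requires two.
\item How fast does $e_N(u)$ decay? This is the subject of Theorem~\ref{th:optimal}.
\item Do sampled points come close to $e_N(u)$? Theorem~\ref{th:random} shows that for \eqref{eq:heat} they do not.
\end{enumerate}

\section{Signature kernels}\label{sec:kernels}

\subsection{Universality with two paths}
We write $\partial^\eta_\tau\ks(\tau,\cdot)$ for the derivative of $\ks(\tau+\ep\eta,\cdot)$ at $\ep=0$.

\begin{theorem}\label{th:density}
Let $J\subset(0,T)$ be a nonempty open interval. Let $\tau:[0,T]\to\bR$ be a continuous path of bounded variation, with $\tau_0=0$, which is $\cC^2$ on no open subinterval of $J$. Then the linear space
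\[
\big\{\partial^\eta_\tau\ks(\tau,\cdot):\ \eta\in\cC_c^\infty(J)\big\}
\]
is dense in $\cC(B)$.
\end{theorem}

\begin{corollary}\label{cor:two}
For every $f\in\cC(B)$, $t\in[0,T)$ and $\ep>0$, there are $\tau,\tau'\in B_t$ and $\lambda\in\bR$ such that
\[
\sup_{\gamma\in B}\big|f(\gamma)-\lambda\big(\ks(\tau',\gamma)-\ks(\tau,\gamma)\big)\big|<\ep.
\]
The set $\{\lambda\ks(\tau,\cdot):\lambda\in\bR,\ \tau\in B\}$ is not dense in $\cC(B)$.
\end{corollary}

\begin{remark}
Theorem~\ref{th:density} fails without the lift. If $g(a,b)=a\cdot b$ and $\hg$ is a straight line, then $\ks(\tau,\gamma)$ depends on $\tau$ only through $\tau_T$. All the derivatives in the theorem then vanish at $\gamma$.
\end{remark}

The proofs are given at the end of the section and have three ingredients. First, the closure of the derivatives contains a translate of a holonomy Lie algebra. Second, Gaussian decay forces a conjugate of this algebra to contain explicit tensors of level two. Third, brackets of these tensors produce functionals that are local in time, and brackets of functionals with ordered time supports act as products.

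\subsection{The kernel as a parallel transport}
Let $\cA_0:=\bC$ and $\cA_n:=\cC(D^n,(\bC^2)^{\otimes n})$, with the supremum norm. Let $\cA$ be the $\ell^1$-sum of these spaces. It is a unital Banach algebra for the product
\[
(XY)(b^1,\dots,b^{n+m}):=X(b^1,\dots,b^n)\otimes Y(b^{n+1},\dots,b^{n+m}),\qquad X\in\cA_n,\ Y\in\cA_m.
\]
For $\gamma\in B$ and $X=(X_n)\in\cA$ define
\[
I^\gamma_{s,s'}(X):=X_0+\sum_{n\ge1}\int_{s<s_1<\dots<s_n<s'}X_n(\hg_{s_1},\dots,\hg_{s_n})\cdot(\mathrm d\hg_{s_1}\otimes\dots\otimes\mathrm d\hg_{s_n}),
\]
and $I^\gamma:=I^\gamma_{0,T}$. Then $|I^\gamma_{s,s'}(X)|\le\E^{T+R}\norm X$. The map $\gamma\mapsto I^\gamma(X)$ is continuous on $B$. This is standard for products of smooth elements of $\cA_1$, and it extends to $\cA$ by density.

For $i=0,1$, let $\Gamma_i(a)\in\cA_1$ be the function $b\mapsto\nabla_b\partial_{a_i}g(a,b)$. The maps $\Gamma_i$ extend to entire functions of $a\in\bC^2$, and $\partial_0\Gamma_1=\partial_1\Gamma_0$. For a continuous planar path $\sigma$ of bounded variation, let $P(\sigma)$ be the final value of the solution of
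\[
\mathrm dP=P\,\big(\Gamma_0(\sigma)\D\sigma^0+\Gamma_1(\sigma)\D\sigma^1\big)
\]
started at $1$. It is invertible, has scalar part $1$, and is multiplicative under concatenation. Expanding in iterated integrals gives
\begin{equation}\label{eq:transport}
\ks(\tau,\gamma)=I^\gamma\big(P(\hta)\big).
\end{equation}

Define the curvature, and the covariant derivatives of an entire map $Z:\bC^2\to\cA$, by
\[
F:=[\Gamma_0,\Gamma_1],\qquad \nabla_iZ:=\partial_iZ+[\Gamma_i,Z].
\]
Direct computation gives $\nabla_0\nabla_1Z-\nabla_1\nabla_0Z=[F,Z]$ and, along $\sigma$,
\begin{equation}\label{eq:covariant}
\mathrm d\big(PZ(\sigma)P^{-1}\big)=\sum_{i=0,1}P\,\nabla_iZ(\sigma)\,P^{-1}\D\sigma^i.
\end{equation}
Let $\cG$ be the span of the maps $\nabla_{i_1}\cdots\nabla_{i_n}F$, $n\ge0$. Let $\fh(a)$ be the closure of $\{Z(a):Z\in\cG\}$ in $\cA$.

\begin{lemma}\label{lem:holonomy}
Each $\fh(a)$ is a Lie subalgebra of $\cA$. If $\sigma$ is a polygonal path from $a$ to $a'$, then $P(\sigma)\fh(a')P(\sigma)^{-1}\subset\fh(a)$.
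\end{lemma}

\begin{proof}
The space of maps $Y$ with $[Y,\cG]\subset\cG$ contains $F$. It is stable under $\nabla_i$, because $[\nabla_iY,Z]=\nabla_i[Y,Z]-[Y,\nabla_iZ]$. It therefore contains $\cG$, which proves the first claim.

For the second claim it suffices to treat a segment. Let $v:=a'-a$, and let $P_r$ be the transport along the segment from $a$ to $a+rv$. For $Z\in\cG$, the map $r\mapsto P_rZ(a+rv)P_r^{-1}$ is entire. By \eqref{eq:covariant}, its $n$th derivative at zero is $(v_0\nabla_0+v_1\nabla_1)^nZ(a)\in\fh(a)$. Summing the Taylor series at $r=1$ concludes the proof.
\end{proof}

\subsection{Derivatives of signature kernels}
We write $P_{r,r'}$ for the transport along $\hta|_{[r,r']}$.

\begin{lemma}\label{lem:rough}
Let $\tau$ and $J$ be as in Theorem~\ref{th:density}. Suppose that $\Lambda\in\cA^*$ vanishes on $\partial^\eta_\tau P(\hta)$ for every $\eta\in\cC_c^\infty(J)$. Then $\Lambda(P_{0,r}XP_{r,T})=0$ for all $r\in J$ and $X\in\fh(\hta_r)$.
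\end{lemma}

\begin{proof}
Since $\partial_0\Gamma_1=\partial_1\Gamma_0$, the variation of $\sum_i\Gamma_i(\hta)\D\hta^i$ in the direction $\eta$ is $\mathrm d(\eta\Gamma_1(\hta))$. Duhamel's formula and an integration by parts give, in the norm of $\cA$,
\begin{equation}\label{eq:variation}
\partial^\eta_\tau P(\hta)=\int_0^TP_{0,r}\,\mathrm d\big(\eta_r\Gamma_1(\hta_r)\big)\,P_{r,T}=-\int_0^T\eta_r\,P_{0,r}F(\hta_r)P_{r,T}\D r.
\end{equation}
For $Z\in\cG$, consider the continuous function $j_Z(r):=\Lambda(P_{0,r}Z(\hta_r)P_{r,T})$. By \eqref{eq:variation}, $j_F=0$ on $J$. By \eqref{eq:covariant},
\begin{equation}\label{eq:dj}
\mathrm dj_Z=j_{\nabla_0Z}\D r+j_{\nabla_1Z}\D\tau.
\end{equation}
Suppose that $j_Z=0$ on $J$, and that $j_{\nabla_1Z}$ has no zero on some open subinterval. On that subinterval $\tau$ is $\cC^1$, with $\dot\tau=-j_{\nabla_0Z}/j_{\nabla_1Z}$. By \eqref{eq:dj}, all the functions $j_Y$, $Y\in\cG$, are then $\cC^1$ there. So $\tau$ is $\cC^2$ there, a contradiction. Hence $j_{\nabla_1Z}=0$ on $J$, and \eqref{eq:dj} gives $j_{\nabla_0Z}=0$ as well. By induction, $j_Z=0$ on $J$ for every $Z\in\cG$.
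\end{proof}

\subsection{The curvature at infinity}
Write $v\wedge v':=v_0v_1'-v_1v_0'$. For a smooth function $w$ on the plane, define
\[
E_w(b,b'):=\E^{-|b-b'|^2/4}\;\nabla w\Big(\frac{b+b'}2\Big)\wedge(b'-b),\qquad F_w:=(\nabla_b\otimes\nabla_{b'})E_w\in\cA_2.
\]
Lemma~\ref{lem:holonomy} places a conjugate of $F(a)$ in the holonomy algebra, but the conjugating element depends on $a$. The next lemma removes this dependence.

\begin{lemma}\label{lem:infinity}
For every $a^*\in\bR^2$ there is an invertible $A\in\cA$, with scalar part $1$, such that $\fh:=A^{-1}\fh(a^*)A$ contains $F_w$ for every smooth $w$.
\end{lemma}

\begin{proof}
For $r$ in a bounded real set and $y\in\bC$, the explicit form of $g$ and the boundedness of $D$ give
\begin{equation}\label{eq:decay}
\norm{\E^{y^2/2}\,\Gamma_i(r,y)}\le C\E^{C|y|}.
\end{equation}
The transport along the vertical segment from $a^*$ to $(a^*_0,y)$ therefore converges, as $y\to+\infty$, to an invertible element $A$.

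Fix $r\in\bR$. Let $\sigma_y$ be this segment followed by the horizontal segment to $(r,y)$, and put $U_y:=A^{-1}P(\sigma_y)$. For $y\ge0$, \eqref{eq:decay} and Lemma~\ref{lem:holonomy} give
\[
\norm{U_y^{\pm1}-1}\le C\E^{-y^2/2+Cy},\qquad U_yF(r,y)U_y^{-1}\in\fh.
\]
Let $\Lambda\in\cA^*$ vanish on $\fh$, and set $\varphi(y):=\E^{y^2}\Lambda(F(r,y))$. By \eqref{eq:decay}, $\varphi$ is entire of exponential type. For $y\ge0$,
\[
|\varphi(y)|=\E^{y^2}\big|\Lambda\big(F(r,y)-U_yF(r,y)U_y^{-1}\big)\big|\le C\E^{-y^2/2+Cy}.
\]
Hence the Laplace transform $\int_0^\infty\varphi(y)\E^{-\zeta y}\D y$ is entire. It equals $\sum_n\varphi^{(n)}(0)\zeta^{-n-1}$ for large positive $\zeta$, and thus for all large $|\zeta|$. By Liouville's theorem it vanishes, so $\varphi=0$. The Hahn--Banach theorem now gives $F(a)\in\fh$ for every $a\in\bR^2$.

With $m:=(b+b')/2$, we have
\[
g(a,b)g(a,b')\,(b-a)\wedge(b'-a)=\E^{-|b-b'|^2/4}\,\E^{-|m-a|^2}(m-a)\wedge(b'-b).
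\]
This shows that $F(a)=F_{w_a}$ for $w_a:=-\frac12\E^{-|\cdot-a|^2}$. The closed span of the $w_a$ in $\cC^3(D)$ contains their derivatives in $a$, hence all polynomial multiples of $w_0$, hence every smooth function. Since $w\mapsto F_w$ is continuous from $\cC^3(D)$ to $\cA_2$, the lemma follows.
\end{proof}

\subsection{Local functionals}
Fix a smooth real radial function $w$, supported in the unit disc, with $\int|\nabla w|^2=1$. Put $v:=\partial_0w$. For $a\in\bR^2$ and $\delta>0$ let $w_{a,\delta}:=w((\cdot-a)/\delta)$, and define $v_{a,\delta}$ in the same way. For $h\in\cC_c((0,T)\times\bR)$, set
\[
Q_{h,\delta}:=\frac1\delta\int_{\bR^2}h(a)\,\big[F_{v_{a,\delta}},F_{w_{a,\delta}}\big]\D a\ \in\cA_4.
\]
This element belongs to the closed Lie algebra $\fh$ of Lemma~\ref{lem:infinity}. The following lemma is proved in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:local}
Let $h\in\cC_c((0,T)\times\bR)$ be supported in $[t',t'']\times\bR$, where $0<t'<t''<T$.
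\begin{enumerate}[(a)]
\item At four points with times $s_1\le\dots\le s_4$, the tensor $Q_{h,\delta}$ vanishes unless every $s_i$ lies in $[t'-3\delta,t''+3\delta]$.
\item For all $\gamma\in B$ and $s\in[0,T]$, as $\delta\to0$,
\[
I^\gamma_{s,T}(Q_{h,\delta})\to\int_s^Th(\hg_r)\D r,\qquad I^\gamma_{0,s}(Q_{h,\delta})\to\int_0^sh(\hg_r)\D r.
\]
The left-hand sides are bounded uniformly in $\gamma$, $s$ and small $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:density}]
Let $\mu$ be a finite signed measure on $B$ that annihilates all the derivatives. It suffices to show that $\mu=0$.

Put $\Lambda(X):=\int I^\gamma(X)\,\mu(\mathrm d\gamma)$. By \eqref{eq:transport}, Lemma~\ref{lem:rough} applies to $\Lambda$. Fix $r^*\in J$, and take $A$ and $\fh$ from Lemma~\ref{lem:infinity} with $a^*=\hta_{r^*}$. With $A_-:=P_{0,r^*}A$ and $A_+:=A^{-1}P_{r^*,T}$, we obtain
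\begin{equation}\label{eq:annihilate}
\Lambda(A_-XA_+)=0\qquad\text{for all }X\in\fh.
\end{equation}

Take $h_0,\dots,h_{k+1}\in\cC_c((0,T)\times\bR)$ whose time supports lie in disjoint closed intervals, arranged from left to right. Write $Q_j:=Q_{h_j,\delta}$ and
\[
X_\delta:=[\cdots[[Q_0,Q_1],Q_2],\dots,Q_{k+1}]\in\fh.
\]
This bracket is $Q_0Q_1\cdots Q_{k+1}$ plus a signed sum of products in other orders. For small $\delta$, Lemma~\ref{lem:local}(a) shows that the other products vanish at all time-ordered arguments. It also shows that, in the first product, the ordering constraints between different $Q_j$ hold automatically. Therefore
\begin{equation}\label{eq:factor}
I^\gamma(A_-X_\delta A_+)=I^\gamma(A_-Q_0)\,\prod_{j=1}^kI^\gamma(Q_j)\;I^\gamma(Q_{k+1}A_+).
\end{equation}

The functions $f_-^\gamma(s):=I^\gamma_{0,s}(A_-)$ and $f_+^\gamma(s):=I^\gamma_{s,T}(A_+)$ are continuous, and their variation is bounded uniformly in $\gamma$. Moreover $f^\gamma_-(0)=f^\gamma_+(T)=1$. By Fubini's theorem and Lemma~\ref{lem:local}(b),
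\[
I^\gamma(A_-Q_0)=I^\gamma_{0,T}(Q_0)+\int_0^TI^\gamma_{s,T}(Q_0)\D f^\gamma_-(s)\ \longrightarrow\ \int_0^Tf^\gamma_-(r)h_0(\hg_r)\D r,
\]
and the convergence is bounded. The last factor in \eqref{eq:factor} is treated in the same way. Letting $\delta\to0$ in \eqref{eq:annihilate} gives
\[
\int_B\Big(\int_0^Tf_-^\gamma(r)h_0(\hg_r)\D r\Big)\prod_{j=1}^k\Big(\int_0^Th_j(\hg_r)\D r\Big)\Big(\int_0^Tf_+^\gamma(r)h_{k+1}(\hg_r)\D r\Big)\mu(\mathrm d\gamma)=0.
\]

Now fix $0<t_1<\dots<t_k<T$ and $\psi_0,\dots,\psi_{k+1}\in\cC_c(\bR)$, with $\psi_0=\psi_{k+1}=1$ on $[-R,R]$. Take $h_j(r,y)=\rho_j(r)\psi_j(y)$, where the probability densities $\rho_0,\dots,\rho_{k+1}$ concentrate at $0,t_1,\dots,t_k,T$ respectively. Bounded convergence gives
\[
\int_B\prod_{j=1}^k\psi_j(\gamma_{t_j})\,\mu(\mathrm d\gamma)=0.
\]
By the Stone--Weierstrass theorem, these products span a dense subspace of $\cC(B)$. Hence $\mu=0$.
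\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Let $J:=(t,T)$. Let $\tau\in\frac12B_t$ coincide on $J$ with a primitive of a continuous nowhere differentiable function. Theorem~\ref{th:density} gives $\eta\in\cC^\infty_c(J)$ such that $\partial^\eta_\tau\ks(\tau,\cdot)$ is within $\ep/2$ of $f$. The derivative \eqref{eq:variation} exists in $\cA$, so the difference quotients of $\ks$ converge uniformly on $B$. It remains to take $\lambda$ large and $\tau':=\tau+\eta/\lambda\in B_t$.

For the last claim, the sections $\ks(\tau,\cdot)$, $\tau\in B$, form a compact subset of $\cC(B)$. Each has norm at least $\ks(\tau,\tau)\ge1$. Their multiples of norm at most $2$ thus form a compact set, which cannot contain the unit ball of the infinite-dimensional space $\cC(B)$.
\end{proof}

\section{Main results on convergence rates}\label{sec:main}

\subsection{Optimal and sampled collocation points}

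\begin{theorem}\label{th:optimal}
Recall that $q=d+2$.
\begin{enumerate}[(i)]
\item There are $c,C>0$ such that, for all large $N$,
\[
\exp\big(-CN^{1/q}\log N\big)\le\sup_{\norm u_\cH\le1}e_N(u)\le\exp\big(-cN^{1/q}\log N\big).
\]
\item Let $u\in\cC(\cZ\times B)$ be $\theta$-H\"older in $z$, uniformly in $\gamma$, where $\theta\in(0,1]$. Then $e_N(u)\le C_uN^{-\theta/q}$. In particular, the call price \eqref{eq:heat} satisfies $e_N(u)\le CN^{-H/2}$.
\end{enumerate}
\end{theorem}

For sampled points, assume that $\alpha<H$, and put $\tau^t_s:=\Theta^t_{s\vee t}-\Theta^t_t$. For $s>t$ we have $\norm{\partial_s\Theta^t_s}_{L^2}\le C(s-t)^{H-1}$. It follows that $\bE|\tau^t|_{1\text{-var}}\le C$ and $\norm{\tau^t_s-\tau^t_{s'}}_{L^2}\le C|s-s'|^H$, uniformly in $t$. By Kolmogorov's criterion and Markov's inequality, every sufficiently large $R$ satisfies
\begin{equation}\label{eq:R}
\bP\big(\tau^t\in B,\ |\Theta^t_t|\le R\big)\ge\tfrac12\qquad\text{for all }t\in[0,T].
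\end{equation}
A \emph{sampled point} is obtained by drawing $(t,x)$ uniformly from $[0,T]\times[-R,R]^d$, and then drawing $(y,\tau)$ from the law of $(\Theta^t_t,\tau^t)$ conditioned on the event in \eqref{eq:R}. This is the rule of \cite[Section 5]{PS}, conditioned so that the point lies in $\cX$.

\begin{theorem}\label{th:random}
Assume $\alpha<H<1/2$ and \eqref{eq:R}. Let $u$ be one of the call prices \eqref{eq:heat} and \eqref{eq:bergomi}, and let $\omega^1,\dots,\omega^N$ be independent sampled points, with $N\ge2$. With probability at least $1-C/N$, the following holds. Every finite linear combination $f$ of the sections $\kappa(\omega^i,\cdot)$ and of sections at arbitrary terminal points satisfies
\[
\sup_\cX|u-f|\ge c\,(\log N)^{-6}.
\]
\end{theorem}

\textbf{On the scope of the lower bounds.}
They hold for every rule that produces the coefficients in \eqref{eq:ansatz}. This includes the constrained scheme and the ridge scheme of \cite[Section 2.5]{PS}, with any penalty. They also hold in the stronger norm of the consistency theorem in \cite[Section 4.2]{PS}. They do not address the error at a single point, or bandwidths that vary with $N$.

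\textbf{On the upper bounds.}
The points in Theorem~\ref{th:optimal} depend on $u$, and we do not claim that the collocation equations select the required coefficients. For call prices these coefficients are necessarily large, as Remark~\ref{rem:coeff} shows.

\subsection{Gaussian estimates}
Both lower bounds use the following notion. For a polynomial $p$, let $|p|$ be the Euclidean norm of its coefficient vector.

\begin{definition}
A centred Gaussian measure $\nu$ on $\cC([0,T],\bR)$ is $k$-regular with constant $M$ if $\nu(B)\ge1/2$ and, for every real polynomial $p$ of degree less than $k$,
\[
\int\Big(\int_0^Tp(s)\gamma_s\D s\Big)^2\nu(\mathrm d\gamma)\ge\E^{-Mk^2}|p|^2.
\]
\end{definition}

We write $\langle\cdot,\cdot\rangle_\nu$ and $\norm\cdot_\nu$ for the inner product and norm of $L^2(B,\nu)$. The next lemma is proved in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:gauss}
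The constants below do not depend on $k$, $\nu$ or $t$, except that those in (a) depend on $M$.
\begin{enumerate}[(a)]
\item If $\nu$ is $k$-regular and $k$ is large, there is a subspace $\mathcal V\subset\cH_\sig$ of dimension $2^k$ on which $\norm f_\sig\le\E^{Ck^3}\norm f_\nu$.
\item Let $\nu$ be a centred Gaussian measure and $0<a\le1/2$. If $\norm m_\sig\le1$ and $\norm m_\nu\ge2a$, then, for all $\ep\in(0,1)$,
\[
\nu\{\tau\in B:|m(\tau)|\le\ep\}\le Ca^{-2}\ep^{c/\log(1/a)}.
\]
\item Assume \eqref{eq:R}. There is a constant $M$ such that the law $\nu_t$ of $\tau^t$ is $k$-regular with constant $M$ whenever $4^{-k}\le t\le T-4^{-k}$.
\end{enumerate}
\end{lemma}

\subsection{Proofs of the rates}
In both proofs, $k:=\lceil\log_2(N+1)\rceil$.

\begin{proof}[Proof of Theorem~\ref{th:optimal}]
\textbf{1)} Let $n:=\binom{p+q}{q}$. We claim that
\begin{equation}\label{eq:zero}
e_{2n}(u)=0\qquad\text{whenever}\quad u(z,\gamma)=\E^{-|z|^2/2}\sum_{|\beta|\le p}z^\beta f_\beta(\gamma),\quad f_\beta\in\cC(B).
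\end{equation}
Replace each $z^\beta$ by $\prod_j((\E^{\rho z_j}-1)/\rho)^{\beta_j}$. The resulting uniform error tends to zero as $\rho\downarrow0$. The new function has the form $\sum_{|\beta|\le p}\E^{-|z-\rho\beta|^2/2}\tilde f_\beta(\gamma)$, with $\tilde f_\beta\in\cC(B)$. For small $\rho$, the $n$ points $\rho\beta$ belong to $\cZ$ and have time coordinate at most $T/2$. Corollary~\ref{cor:two} approximates each $\tilde f_\beta$ with two paths of $B_{T/2}$, which proves \eqref{eq:zero}. For large $N$ we can choose $p\ge cN^{1/q}$ with $2n\le N$.

\textbf{2)} If $\norm u_\cH\le1$, then
\[
u(z,\gamma)=\E^{-|z|^2/2}\sum_\beta\frac{z^\beta}{\sqrt{\beta!}}\langle\ell_\beta,S(\gamma)\rangle,\qquad\sum_\beta\norm{\ell_\beta}^2\le1.
\]
By the Cauchy--Schwarz inequality, the terms with $|\beta|>p$ contribute at most $C(\sum_{j>p}|z|^{2j}/j!)^{1/2}\le C^p/\sqrt{p!}$. With \eqref{eq:zero}, this gives the upper bound in (i).

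For (ii), apply a tensor product Jackson operator \cite{DL} to $z\mapsto\E^{|z|^2/2}u(z,\gamma)$. It produces a polynomial of total degree at most $p$, with error at most $C_up^{-\theta}$. The operator is linear and bounded, so the coefficients are continuous in $\gamma$, and \eqref{eq:zero} applies. In \eqref{eq:heat}, $\Xi^t_T$ is centred Gaussian with standard deviation $(T-t)^H/\sqrt{2H}$. We may therefore take $\theta=H$ and $q=2$.

\textbf{3)} For the lower bound, let $\nu$ be the law of
\[
s\mapsto\E^{-C_0k}(s-T/2)_+\sum_{j<k}G_js^j,
\]
where the $G_j$ are independent standard Gaussians. If $C_0$ is large, then $\nu(B)\ge1/2$ for every $k$. For a nonzero polynomial $P$ of degree less than $k$, the Cauchy--Schwarz inequality shows that the variance of $\int_0^TP\gamma\D s$ is at least
\[
\E^{-2C_0k}|P|^{-2}\Big(\int_{T/2}^T(s-T/2)P(s)^2\D s\Big)^2\ge\E^{-Ck}|P|^2.
\]
We used the standard fact that the coefficient norm of a polynomial and its $L^2$ norm on a fixed box agree up to a factor exponential in the degree. Thus $\nu$ is $k$-regular. By Lemma~\ref{lem:gauss}(a), there are $f_0,\dots,f_N$, orthonormal in $L^2(B,\nu)$, with $\norm{f_j}_\sig\le\E^{Ck^3}$.

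Let $\cZ_0:=\cZ\cap\{t\le T/2\}$. Choose $\psi_0,\dots,\psi_N$ orthonormal in $L^2(\cZ_0)$, each equal to $\E^{-|z|^2/2}$ times a polynomial of degree at most $p'\le CN^{1/q}$. By the same fact, their RBF norms are at most $C^{p'}\sqrt{p'!}$. Hence $u:=\sum_{j=0}^N\psi_j\otimes f_j$ satisfies $\norm u_\cH\le\exp(CN^{1/q}\log N)$.

As an integral kernel between $L^2(B,\nu)$ and $L^2(\cZ_0)$, the function $u$ has $N+1$ singular values equal to one. Any function \eqref{eq:ansatz} has rank at most $N$, so its $L^2$ distance to $u$ is at least one. The product measure is carried by $\cZ_0\times B_{T/2}\subset\cX$. Therefore $e_N(u)\ge c$, and normalising $u$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}]
We may assume that $N$ is large. Write $\omega^i=(z^i,\tau_i)$, with time coordinate $t_i$. With probability at least $1-C/N$, every $t_i$ lies in $[4^{-k},T-4^{-k}]$. We condition on such times.

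\textbf{1)} Let $d_i$ be the distance in $\cC(B)$ from $\ks(\tau_i,\cdot)$ to the span of the $N$ functions
\begin{equation}\label{eq:others}
\ks(0,\cdot),\qquad\ks(\tau_j,\cdot)\quad(j\ne i).
\end{equation}
Fix $i$, condition on the paths $\tau_j$ with $j\ne i$, and put $\nu:=\nu_{t_i}$. Lemma~\ref{lem:gauss}(a) and (c) provide a space $\mathcal V$ of dimension greater than $N$. Choose $h\in\mathcal V$ with $\norm h_\nu=1$, orthogonal in $L^2(B,\nu)$ to the functions \eqref{eq:others}. Set
\[
m(\tau):=\int_B\ks(\tau,\gamma)h(\gamma)\,\nu(\mathrm d\gamma).
\]
Then $d_i\ge|m(\tau_i)|$ and $\norm m_\sig\le C$. The reproducing property gives $\langle m,f\rangle_\sig=\langle h,f\rangle_\nu$ for $f\in\cH_\sig$. Taking $f=h$ and then $f=m$, we find
\[
1\le\E^{Ck^3}\norm m_\sig,\qquad\norm m_\sig^2\le\norm m_\nu.
\]
So Lemma~\ref{lem:gauss}(b) applies to a fixed multiple of $m$, with $a=\E^{-C_1k^3}$. By \eqref{eq:R}, the conditional law of $\tau_i$ is at most $2\nu|_B$. For a sufficiently large constant $C_2$, we obtain
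\[
\bP\big(d_i\le\E^{-C_2k^6}\big)\le C\exp\big(2C_1k^3-cC_2k^3/C_1\big)\le N^{-2}.
\]
Thus, with total probability at least $1-C/N$, every $d_i$ exceeds $\E^{-C_2k^6}$. We work on this event.

\textbf{2)} Let $f=\sum_{i\le N}\lambda_i\kappa(\omega^i,\cdot)+f_T$, where $f_T$ is a combination of terminal sections. We may assume that $\ep:=\sup_\cX|u-f|\le1$, so that $|f|\le C$ on $\cX$. At $z=0$ every $\gamma\in B$ is admissible, and
\[
f(0,\gamma)=\sum_{i\le N}\lambda_i\E^{-|z^i|^2/2}\ks(\tau_i,\gamma)+\lambda_0\,\ks(0,\gamma)
\]
for some $\lambda_0\in\bR$. The definition of $d_i$ gives $|\lambda_i|\le C/d_i$. Hence $\sum_{i=1}^N|\lambda_i|\le\E^{Ck^6}$.

\textbf{3)} Restrict all functions to $\gamma=0$ and, in the case \eqref{eq:bergomi}, to $y=0$. They become functions of $t$ and of one variable $\xi\in[-R,R]$. The operator
\[
\cD f(\xi):=f(T,\xi)-\E^{T^2/2}f(0,\xi)
\]
annihilates every terminal section. So $\cD f$ is a combination of $N$ Gaussians. It is entire, and it is bounded by $\E^{Ck^6}$ on the disc $|\xi|\le2R$. Let $\mathcal E_n$ denote the error of best uniform approximation on $[-R,R]$ by polynomials of degree at most $n$. Taylor expansion gives $\mathcal E_n(\cD f)\le\E^{Ck^6}2^{-n}$.

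The function $u(0,\cdot)$ is $\cC^1$. This is clear for \eqref{eq:heat}. For \eqref{eq:bergomi}, we have $u(0,\xi)=\bE(\E^{\xi+Y}-\E^{\xi_0})_+$ with $\bE\E^Y\le1$, and $Y$ has no atoms because it is a nondegenerate Gaussian given $W$. In both cases $u(T,\cdot)$ is the payoff. Therefore $\cD u$ is the sum of a positive multiple of $|\xi-\xi_0|$ and a $\cC^1$ function. Bernstein's theorem gives $\mathcal E_n(|\cdot-\xi_0|)\ge c/n$, and Jackson's theorem gives $\mathcal E_n=o(1/n)$ for a $\cC^1$ function \cite{DL}. For large $n$, we conclude that
\[
\frac cn\le\mathcal E_n(\cD u)\le(1+\E^{T^2/2})\,\ep+\E^{Ck^6}2^{-n}.
\]
Taking $n$ to be a large multiple of $k^6$ gives $\ep\ge ck^{-6}$.
\end{proof}

\begin{remark}\label{rem:coeff}
For any centres in $\cX$, the last step gives $c/n\le C\ep+C2^{-n}\sum_i|\lambda_i|$. A small uniform error $\ep$ on either call price therefore forces $\sum_i|\lambda_i|\ge\E^{c/\ep}$. Choosing the points reduces their number, but it does not remove the cancellation between terms.
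\end{remark}

\section{Outlook}\label{sec:outlook}
Any algebraic uniform error estimate for these call prices has to depart from the setting of Theorem~\ref{th:random}, for instance by changing the sampling rule or adapting the bandwidths. It is open whether the points of Theorem~\ref{th:optimal} can be approached using only the PPDE and its terminal condition. We have not optimised the exponent $6$, and we have not treated sampled trial spaces that also contain derivatives of sections. Finally, the proof of Lemma~\ref{lem:local} uses the fact that $\hg$ is a graph in the plane. Vector-valued paths would require a different argument.

\appendix
\section{Proofs of the local and Gaussian estimates}\label{sec:appendix}

\subsection{Local functionals}\label{app:local}
\begin{proof}[Proof of Lemma~\ref{lem:local}]
Write $U(a,\delta)$ for the open disc with centre $a$ and radius $\delta$. In Steps 1 to 3, $v$ and $w$ stand for $v_{a,\delta}$ and $w_{a,\delta}$. We assume $3\delta<\min(t',T-t'')$ and $a\in\operatorname{supp}h$.

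\textbf{1)} The tensors $F_v$ and $F_w$ vanish unless the midpoint of their two arguments lies in $U(a,\delta)$. Suppose that $[F_v,F_w]$ is nonzero at points with times $s_1\le\dots\le s_4$. Then $(s_1+s_2)/2\ge a_0-\delta$ and $(s_3+s_4)/2\le a_0+\delta$. It follows that $s_2,s_3\in[a_0-\delta,a_0+\delta]$, and then that $s_1,s_4\in[a_0-3\delta,a_0+3\delta]$. This proves (a).

\textbf{2)} We prove (b) for $I^\gamma_{s,T}$, with $s<T$. The proof for $I^\gamma_{0,s}$ is the same, with the roles of the endpoints exchanged. Let $L$ be the length measure on the graph $\hg([s,T])$, and put $\theta_w(\mathrm dr):=\nabla w(\hg_r)\wedge\mathrm d\hg_r$. On the diagonal we have
\[
E_w(b,b)=0,\qquad\nabla_{b'}E_w(b,b)\cdot e=-\nabla_bE_w(b,b)\cdot e=\nabla w(b)\wedge e.
\]
Integrating the first variable therefore gives
\[
I^\gamma_{s,r}(F_v)=\int_s^r\theta_v-E_v(\hg_s,\hg_r).
\]
Integrating the second variable of $F_w$ over $(r,T)$ gives $\theta_w(\mathrm dr)+\nabla_bE_w(\hg_r,\hg_T)\cdot\mathrm d\hg_r$. The last term vanishes unless $(r+T)/2\le a_0+\delta$. In that case $r<a_0-\delta$, and so $I^\gamma_{s,r}(F_v)=0$. Hence
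\begin{equation}\label{eq:exact}
I^\gamma_{s,T}(F_vF_w)=\int_s^T\Big(\int_s^r\theta_v\Big)\theta_w(\mathrm dr)-\int_s^TE_v(\hg_s,\hg_r)\,\theta_w(\mathrm dr).
\end{equation}

The last integrand vanishes unless both $\hg_r$ and $(\hg_s+\hg_r)/2$ lie in $U(a,\delta)$. Then $|a-\hg_s|<3\delta$, $|\hg_r-\hg_s|<4\delta$, $|E_v|\le C$ and $|\nabla w|\le C/\delta$. After integration against $\delta^{-1}h(a)\D a$, this term is at most $CL(U(\hg_s,4\delta))$. This quantity is uniformly bounded and tends to zero. The same holds with $v$ and $w$ exchanged. It remains to study $\delta^{-1}\int h(a)M(a,\delta)\D a$, where
\[
M(a,\delta):=\iint_{s<r'<r<T}\big(\theta_v(\mathrm dr')\theta_w(\mathrm dr)-\theta_w(\mathrm dr')\theta_v(\mathrm dr)\big).
\]

\textbf{3)} We claim that $|M(a,\delta)|\le C$, whatever the length of the graph. By translation and scaling, we may take $a=0$ and $\delta=1$.

Let $\beta=\beta_0\D t+\beta_1\D y$ be a smooth form supported in the unit disc. Put $\Phi(t,y):=\int_{-\infty}^y\beta_1(t,y')\D y'$. Then $\beta=\mathrm d\Phi+(\beta_0-\partial_t\Phi)\D t$. Both $\Phi$ and $\beta_0-\partial_t\Phi$ are bounded and vanish for $|t|>1$. So the integral of $\beta$ over any arc of a graph is bounded by a constant that depends only on $\beta$.

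Applied to $\theta_v$, this decomposition gives $\int_s^r\theta_v=\Phi(\hg_r)+b(r)$, where the supremum and the total variation of $b$ are at most $C$. The form $\Phi\theta_w$ is again smooth and supported in the unit disc, so its integral is bounded. The integral $\int b\,\theta_w$ is bounded after an integration by parts. Exchanging $v$ and $w$ proves the claim.

\textbf{4)} If $M(a,\delta)\ne0$, the graph meets $U(a,\delta)$. It later leaves $U(a,2\delta)$, so $L(U(a,2\delta))\ge\delta$. Fubini's theorem gives
\begin{equation}\label{eq:blowup}
\frac1\delta\int h(a)M(a,\delta)\D a=\int L(\mathrm dp)\int_{|e|<2}h(p+\delta e)\,M(p+\delta e,\delta)\,\frac{\delta}{L(U(p+\delta e,2\delta))}\D e.
\end{equation}
The integrand is bounded by Step 3, and $L$ has mass at most $T+R$. This proves the uniform bound in (b).

For $L$-almost every $p$, the point $p$ is an interior Lebesgue point of the unit tangent $\vartheta$ in the arclength parametrisation, and $L(U(p,\rho))/(2\rho)\to1$ as $\rho\to0$. The second property is the density theorem for rectifiable curves \cite[Section 3.2]{F}. Magnify the graph by $1/\delta$ around such a point. The arc of parameter length $10$ centred at $p$ converges in $W^{1,1}$ to the segment $[-5,5]\vartheta$. By the density property, the rest of the graph has length $o(1)$ in $U(0,4)$.

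Consequently, for $|e|<2$, $M(p+\delta e,\delta)$ tends to the value $M_\vartheta(e)$ of $M(e,1)$ for the line $\bR\vartheta$. Also, $L(U(p+\delta e,2\delta))/\delta$ tends to $2\sqrt{4-\rho^2}$, where $\rho:=e\cdot n$ and $n$ is a unit normal to $\vartheta$. Both limits depend only on $\rho$, and the slice $\{|e|<2,\ e\cdot n=\rho\}$ has length $2\sqrt{4-\rho^2}$. The inner integral in \eqref{eq:blowup} thus tends to $h(p)\int_\bR M_\vartheta(\rho n)\D\rho$.

\textbf{5)} We now use the unscaled $v$ and $w$, in the coordinates $r\vartheta+\rho n$. Then
\[
\int_\bR M_\vartheta(\rho n)\D\rho=\iiint\operatorname{sgn}(r-r')\,\partial_nv(r',\rho)\,\partial_nw(r,\rho)\D r'\D r\D\rho.
\]
Substitute $v=\vartheta_0\,\partial_\vartheta w+n_0\,\partial_nw$. The second summand contributes zero, because $\partial_nw$ and $\partial_n^2w$ are even in $r$. The first contributes $2\vartheta_0\int(\partial_nw)^2=\vartheta_0\int|\nabla w|^2=\vartheta_0$. By dominated convergence, \eqref{eq:blowup} tends to
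\[
\int h(p)\,\vartheta_0(p)\,L(\mathrm dp)=\int_s^Th(\hg_r)\D r.\qedhere
\]
\end{proof}

\subsection{Gaussian estimates}\label{app:gauss}
\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
\textbf{(a)} By $k$-regularity, there are polynomials $p_1,\dots,p_k$ of degree less than $k$, with $|p_j|\le\E^{Mk^2}$, such that the variables $\xi_j(\gamma):=\int_0^Tp_j\gamma\D s$ are independent standard Gaussians under $\nu$. The $2^k$ products $\xi_I:=\prod_{j\in I}\xi_j$ are orthonormal for $\nu$.

The Carbery--Wright inequality \cite{CW} states that a polynomial $f$ of degree at most $k$ in Gaussian variables, with $\bE f^2=1$, satisfies $\bP(|f|\le\ep)\le Ck\ep^{1/k}$. Since $\nu(B)\ge1/2$, it follows that
\begin{equation}\label{eq:CW}
\Big\|\sum_Ic_I\xi_I\Big\|_\nu\ge(Ck)^{-k}\Big(\sum_Ic_I^2\Big)^{1/2}.
\end{equation}

We now approximate the $\xi_I$ in $\cH_\sig$. Put $n:=k^4$ and $\chi(r):=\E^{-r^2/2}\sum_{j\le n}r^{2j}/(2^jj!)$. On a fixed bounded interval, $\norm{\chi-1}_{\cC^1}\le C\E^{-n}$. For $i\le k$, the squared RBF norm of $r^i\chi(r)$ is
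\[
\sum_{j\le n}\frac{(2j+i)!}{4^j(j!)^2}\le(n+1)(2n+k)^k\le\E^{Ck^2}.
\]
Let $P_j$ be the primitive of $p_j$ that vanishes at zero. Define $\varphi(s,y):=y\chi(s)\chi(y)$ and $\psi_j(s,y):=P_j(s)\chi(s)\chi(y)$, and set
\[
\tilde\xi_j(\gamma):=\langle\varphi\otimes\psi_j,S(\gamma)\rangle=\int_{0<r<s<T}\mathrm d\varphi(\hg_r)\D\psi_j(\hg_s).
\]
The tensor $\varphi\otimes\psi_j$ has norm at most $\E^{Ck^2}$. On $B$ we have $|\xi_j|\le\E^{Ck^2}$ and $|\tilde\xi_j-\xi_j|\le\E^{Ck^2-n}$.

By the shuffle identity, $\tilde\xi_I:=\prod_{j\in I}\tilde\xi_j$ is represented by a sum of at most $(2k)!$ permutations of the product of these tensors. Hence $\norm{\tilde\xi_I}_\sig\le\E^{Ck^3}$. Also, $|\tilde\xi_I-\xi_I|\le\E^{Ck^3-k^4}$ on $B$. For large $k$, \eqref{eq:CW} therefore holds for the $\tilde\xi_I$ with an additional factor $1/2$. Their span is the required space $\mathcal V$.

\textbf{(b)} Write $m=\langle\ell,S(\cdot)\rangle$ with $\norm\ell\le1$. The feature map of $g$ extends to an entire Hilbert-valued map on $\bC^2$. The signature series then shows that, for $\tau\in B$ and $\tau'\in2B$, the function
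\[
\varphi(\theta):=m(\tau_\theta),\qquad\tau_\theta:=\tau\cos\theta+\tau'\sin\theta,
\]
is entire and is bounded on $|\theta|\le11$ by a constant $C$.

We use the minimum modulus theorem \cite[Chapter I, Theorem 11]{L}. It states that if $f$ is holomorphic on $|\theta|\le4\E$, $f(0)=1$ and $0<\eta<1$, then
\[
\log|f|\ge-\big(2+\log\tfrac{3\E}{2\eta}\big)\log\max_{|\theta|\le4\E}|f|
\]
on $|\theta|\le2$, outside discs whose radii sum to at most $8\eta$. Applied to $\varphi/\varphi(0)$, it shows that
\begin{equation}\label{eq:cartan}
\operatorname{Leb}\{\theta\in[0,\pi/2]:|\varphi(\theta)|\le\ep\}\le C\ep^{c/\log(1/a)}\qquad\text{if }|m(\tau)|\ge a.
\end{equation}

Let $B':=\{\tau\in B:|m(\tau)|\ge a\}$, $B'':=\{\tau\in B:|m(\tau)|\le\ep\}$ and $p:=\nu(B')\nu(B'')$. Since $|m|\le C$ on $B$ and $\norm m_\nu\ge2a$, we have $\nu(B')\ge ca^2$. Let $\tau$ and $\tau'$ be independent with law $\nu$. By Mehler's formula, the correlation between a function of $\tau$ and a function of $\tau_\theta$ is at most $|\cos\theta|$ in absolute value. For $\theta\in[\pi/2-\sqrt p/2,\pi/2]$, this gives
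\[
\bP(\tau\in B',\ \tau_\theta\in B'')\ge p-\sqrt p\cos\theta\ge p/2.
\]
On this event $\tau'=(\tau_\theta-\tau\cos\theta)/\sin\theta\in2B$. Integrating over $\theta$ and using \eqref{eq:cartan} gives $p^{3/2}/4\le C\ep^{c/\log(1/a)}$. Dividing the resulting bound on $p$ by $\nu(B')$ proves (b).

\textbf{(c)} The condition $\nu_t(B)\ge1/2$ follows from \eqref{eq:R}. Put $\beta:=H-1/2\in(-1/2,0)$ and $b:=T-t$. Write $p(t+r)=\sum_{j<k}p_jr^j$. Translation changes the coefficient norm by a factor at most $C^k$, so we may normalise $\max_j|p_j|=1$. By the stochastic Fubini theorem, the variance to be bounded is $\int_0^t\varphi(z)^2\D z$, where
\[
\varphi(z):=\int_0^bp(t+r)\big((r+z)^\beta-z^\beta\big)\D r.
\]
A change of variable gives
\[
\int_0^br^j(r+z)^\beta\D r=(b+z)^{\beta+1}\int_0^1\big((b+z)r-z\big)^jr^\beta\D r-z^{j+\beta+1}\int_0^1(r-1)^jr^\beta\D r.
\]
Thus $\varphi(z)=\varphi_0(z)+z^\beta\Pi(z)$, where $\varphi_0$ is holomorphic on $|z|<b$ and $\Pi$ is a polynomial of degree at most $k$. Both are bounded by $C^k$ on that disc. Since $\beta<0$, the coefficient of $z^{j+1}$ in $\Pi$ has modulus at least $|p_j|/(j+1)$.

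Let $\rho:=\min(t,b,1)/4\ge4^{-k-1}$. The function $\Phi(\zeta):=\varphi(\rho\E^\zeta)$ extends holomorphically to the rectangle $|\operatorname{Re}\zeta|<1$, $|\operatorname{Im}\zeta|<14$, where it is bounded by $\E^{Ck}$. For $\zeta\in\mathrm i[0,2\pi]$,
\[
\Phi(\zeta+2\pi\mathrm i)-\Phi(\zeta)=(\E^{2\pi\mathrm i\beta}-1)\,\rho^\beta\E^{\beta\zeta}\,\Pi(\rho\E^\zeta).
\]
Cauchy's inequality gives $\max_{|z|=\rho}|\Pi|\ge\rho^k/k$. Hence $|\Phi|\ge\E^{-Ck^2}$ at some point of $\mathrm i[0,4\pi]$.

The two-constants theorem in the fixed rectangle, slit along $[-1/2,0]$, gives an absolute constant $\lambda\in(0,1)$ such that
\[
\max_{\mathrm i[0,4\pi]}|\Phi|\le\E^{Ck}\Big(\max_{[-1/2,0]}|\Phi|\Big)^\lambda.
\]
So $|\Phi|\ge\E^{-Ck^2}$ at some point of $[-1/2,0]$. Since $|\Phi'|\le\E^{Ck}$ on this segment, a bound of the same form holds on a subinterval of length $\E^{-Ck^2}$. Returning to the variable $z=\rho\E^\zeta\in(0,t)$, we obtain $\int_0^t\varphi^2\ge\E^{-Ck^2}$, as required.
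\end{proof}

\end{document}
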